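\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example 1}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\vf}{\mathbf f}
\newcommand{\vq}{\mathbf q}
\newcommand{\vu}{\mathbf u}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\eu}{\mathrm e}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{The Worst-Case Size of Mixed-Integer Formulations of the Static Probabilistic Lot-Sizing Problem}
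\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small an exact formulation of the static probabilistic lot-sizing problem can be. There are $n\ge2$ periods and finitely many equiprobable scenarios, of which $k\ge1$ may be violated. Liu and K\"u\c{c}\"ukyavuz model the expected inventory with $n$ variables and $n(k+1)$ inequalities. We prove that, for almost all demands in an explicit open set, a mixed-integer formulation with $r$ rows and $p$ variables that attains the correct optimal value for all nonnegative production costs satisfies $(r+n)(p+n)=\Omega(n^2k)$. Counting parameters gives only $\Omega(nk)$. The bound allows general integer variables and conic or other closed semialgebraic constraints. For mixed-binary linear formulations it also holds for some integer demands of polynomial encoding length. In addition, we give a mixed-integer linear formulation of the entire problem with $O(n\sqrt k)$ variables and constraints, using general integer variables and large coefficients. Hence the worst-case formulation size is $\Theta(n\sqrt k)$.
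\end{abstract}

\section{Introduction}

In this paper, we determine the worst-case size of a smallest mixed-integer formulation of the static probabilistic lot-sizing (SPLS) problem. In SPLS, production for $n$ periods is fixed before any demand is observed. The plan may run short in at most $k$ of $m$ equally likely scenarios, and it is charged for setups, production and expected inventory. By the size of a formulation we mean its number of variables plus its number of constraints.

The model goes back to \citet{BR02}, and \citet{K12} solves it with inventory costs by branch-and-cut. Its deterministic equivalent has size $\Theta(mn)$. The chance constraint needs only $O(nk)$ rows, because only the $k+1$ largest cumulative demands of each period affect it \citep{LAN10}. \citet{LK18} obtain the same reduction for the expected inventory: they replace the $mn$ inventory variables by $n$ variables and $n(k+1)$ inequalities. Together, these steps give a formulation of size $O(nk)$. \citet{ZGL23} derive further valid inequalities, and an extended formulation under a modified Wagner--Whitin condition. We know of no smaller formulation for general costs, and of no study of lower bounds for this problem.

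The expected inventory of one period is a convex piecewise linear function, so the closest earlier work concerns polygons. \citet{FRT12} show that a generic $k$-gon needs $\Omega(\sqrt k)$ inequalities in every linear extended formulation, and \citet{P16} treats generic polytopes. \citet{S14} and \citet{KSZ22} attain $O(\sqrt k)$ for certain classes of polygons. These lower bounds compare the number of coefficients in a formulation with the number of independent parameters in the data. For SPLS this comparison yields a size of only $\Omega(\sqrt{nk})$, since it cannot rule out that different periods share rows and columns. For mixed-integer formulations, \citet{HWZ17}, \citet{CWZ18} and \citet{LVZ22} prove lower bounds on a different quantity, the number of integer variables.

In this paper, we close the gap between $\sqrt{nk}$ and $nk$. Section~\ref{sec:model} defines a class of formulations that includes mixed-integer linear and conic programs, and Section~\ref{sec:prior} reviews what existing methods give. In Section~\ref{sec:lower} we prove that, for almost all demands in an open set, a formulation with $r$ rows and $p$ variables satisfies
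\begin{equation}\label{eq:main}
(r+n)(p+n)\ \ge\ \eu^{-2}(n-1)^2(k+1).
\end{equation}
The proof uses the fact that the sensitivity of an optimal value to the constraint matrix has rank one, and it applies to any polyhedron with a generic right-hand side. In Section~\ref{sec:upper} we formulate all of SPLS, including the chance constraint, in size $O(n\sqrt k)$. The construction matches \eqref{eq:main} up to a constant factor when the number of variables has order between $n\log k$ and $n\sqrt k$. Thus, in the worst case, the size $O(nk)$ can be reduced by a factor of order $\sqrt k$ and by no more. Appendix~\ref{sec:lp} shows that the inventory constraints alone can be shortened without integer variables. Our results concern size, and we make no claim about solution times.

\section{Problem Formulation}\label{sec:model}

Throughout, $n\ge2$ and $1\le k<m$. We write $[a]=\{1,\dots,a\}$, $[k]^+=\{0,\dots,k\}$, $N=[n]$ and $\Omega=[m]$. Demands are nonnegative, and $D_{ji}$ is the cumulative demand of scenario $j$ through period $i$, with $D_{j0}=0$. The variables $x_i$ and $y_i$ are the setup and the production in period $i$, and $Y_i$ abbreviates $y_1+\dots+y_i$. Let $M_i=\max_{j\in\Omega}(D_{jn}-D_{j,i-1})$ and $\bar M=\sum_{i\in N}M_i$.

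For $i\in N$, let $\sigma_i$ order the scenarios by nonincreasing $D_{ji}$. Put $D_{i(t)}=D_{\sigma_i(t),i}$ for $t\in[m]$, $D_{i(0)}=\bar M$, and
\[
b_{iq}=\sum_{t=q+1}^m D_{i(t)},\qquad q=0,\dots,m-1 .
\]
With setup, production and holding costs $f_i,c_i,h_i\ge0$, the formulation of \citet{LK18} is
\begin{subequations}\label{eq:LK}
\begin{align}
\min\ &\vf^\top\vx+\vc^\top\vy+\frac1m\sum_{i\in N}h_i\Theta_i\\
\text{s.t. }&Y_i\ge D_{ji}(1-z_j),&&i\in N,\ j\in\Omega,\label{eq:cc1}\\
&\sum_{j\in\Omega}z_j\le k,\quad \vz\in\{0,1\}^m,\label{eq:cc2}\\
&0\le y_i\le M_ix_i,\quad x_i\in\{0,1\},&&i\in N,\label{eq:setup}\\
&\Theta_i\ge(m-q)Y_i-b_{iq},&&i\in N,\ q\in[k]^+.\label{eq:rec}
\end{align}
\end{subequations}
The right-hand side of \eqref{eq:rec} is $\sum_{t>q}(Y_i-D_{i(t)})$. Therefore
\begin{equation}\label{eq:piece}
(m-q)Y_i-b_{iq}\le\sum_{j\in\Omega}(Y_i-D_{ji})^+,\quad\text{with equality if }D_{i(q+1)}\le Y_i\le D_{i(q)} .
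\end{equation}
Let $X(D)$ be the projection of the feasible region of \eqref{eq:LK} onto $(\vx,\vy,\Theta)$. Our upper bounds describe this set exactly. For the lower bounds we ask less of a formulation. We fix $\vf=\mathbf 0$ and $h_i=m$, and require only that it reproduce the optimal values
\[
v(D,\vc)=\min\Big\{\vc^\top\vy+\sum_{i\in N}\Theta_i:(\vx,\vy,\Theta)\in X(D)\Big\},\qquad\vc\in\R^n_+ .
\]

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is.

\begin{definition}\label{def:template}
Let $r,p\ge1$. An \emph{$r\times p$ template} consists of a closed semialgebraic set $K\subseteq\R^\nu$, an index set $I\subseteq[\nu]$, and designated subvectors $\vy\in\R^n$, $\theta\in\R$, $\vu\in\R^p$ and $\vw\in\R^r$ of $\xi\in\R^\nu$, which may overlap. It is \emph{rational} if $K$ is described by polynomials with rational coefficients. For $A\in\R^{r\times p}$, let
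\[
S(A)=\{\xi\in K:\ \xi_i\in\Z\text{ for }i\in I,\ \ \vw=A\vu\}.
\]
We call $S(A)$ a \emph{formulation for $D$} if, for every $\vc\in\R^n_+$, the minimum of $\vc^\top\vy+\theta$ over $S(A)$ is attained and equals $v(D,\vc)$.
\end{definition}

The template and the matrix may depend on $D$ in any way, but not on $\vc$. There is no limit on $\nu$, on $|I|$, or on the complexity of $K$, and $K$ need not be convex.

The main special case is a \emph{mixed-integer conic formulation with $r$ rows and $p$ variables}. It has variables $\zeta\in\R^p$, which include $\vy$ and $\theta$ and some of which are integer. Its constraints are $A'\zeta-a\in C$, where $A'$ and $a$ are real and $C\subseteq\R^r$ is a product of copies of $\{0\}$, half-lines, second-order cones and positive semidefinite cones. Taking $\vu=(\zeta,1)$, $\vw\in C$ and $A=(A',-a)$ shows that it has a rational $r\times(p+1)$ template. Any such description of $X(D)$ becomes a formulation for $D$ once we add the equation $\theta=\sum_i\Theta_i$.

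\section{Lower Bounds}

In this section, we prove \eqref{eq:main}. We first explain why the known methods fall short of it.

\subsection{Existing Studies}\label{sec:prior}

An $r\times p$ matrix has $rp$ entries, and \eqref{eq:rec} contains $n(k+1)$ independent numbers. The parameter count of \citet{FRT12} and \citet{P16} therefore leads to $rp=\Omega(nk)$, and it cannot give more. For linear programs without integer variables, counting faces as in \citet{G15} gives $r=\Omega(n\log k)$.

In the variables $(Y_i,\Theta_i)$, system \eqref{eq:rec} is a Cartesian product of $n$ planar polyhedra, so one would like to add $n$ bounds of order $\sqrt k$. Linear extension complexity is additive over a product of two polytopes if one is a pyramid \citep{TWZ17}. However, \citet{L26} reports unbounded savings for other products. We also need to allow integer variables, for which the faces and slack matrices used in those studies are no longer available.

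\subsection{New Lower Bounds}\label{sec:lower}

We use the following standard facts \citep[see][]{BCR98,vdD98}.
\begin{itemize}
\item[(S1)] A set defined from semialgebraic sets by Boolean operations and quantifiers over $\R$ is semialgebraic.
\item[(S2)] A semialgebraic set with empty interior has Lebesgue measure zero.
\item[(S3)] If $W\subseteq\R^s\times\R^t$ is semialgebraic, then $W$ contains the graph of a semialgebraic map defined on its projection to $\R^s$.
\item[(S4)] A semialgebraic map on an open set is $C^1$ on a dense open subset. On an interval, it is $C^1$ outside a finite set.
\item[(S5)] If $W\subseteq\R^s\times\R$ is semialgebraic, then there is a constant $\kappa$ such that every fiber $\{t:(b,t)\in W\}$ is a union of at most $\kappa$ points and intervals.
\end{itemize}

Our first result is not specific to lot-sizing. It bounds the number of different sums of $\ell$ parameters that can occur as optimal values of one formulation. The last step of its proof, which bounds the dimension of a space of products, is the method of \citet{SS97} for arithmetic circuits \citep[see also][]{R10}. Our contribution is the reduction from formulations to that step.

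\begin{proposition}\label{prop:general}
Fix an $r\times p$ template, integers $s,\ell\ge1$, a set $E\subseteq[s]$, and a family $\cF$ of $\ell$-element subsets of $E$. For $F\in\cF$, let $g_F:\R^\nu\to\R$ and $v_F:\R^s\to\R$ be linear functions such that
\[
\partial v_F/\partial b_a=-1\ \text{ for }a\in F,\qquad\partial v_F/\partial b_a=0\ \text{ for }a\in E\setminus F .
\]
Let $\cB$ be the set of $\vb\in\R^s$ for which there is a matrix $A$ such that, for all $F\in\cF$, the minimum of $g_F$ over $S(A)$ is attained and equals $v_F(\vb)$. Then $\cB$ has measure zero unless
\begin{equation}\label{eq:count}
|\cF|\le\binom{r+\ell-1}{\ell}\binom{p+\ell-1}{\ell}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\cB$ is not a null set and that $\cF\neq\emptyset$. Fix $\eta>0$ with $(1+\eta)^\ell-1<1/|\cF|$.

First, we make the matrix depend smoothly on $\vb$. For a positive integer $R$, let
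\[
K_R=\{\xi\in K:\ \|\xi\|_\infty\le R,\ \xi_i\in\Z\text{ for }i\in I\}.
\]
This set is compact. It is semialgebraic because the integer coordinates take finitely many values. Define $\cB_R$ like $\cB$, with $S(A)\cap K_R$ in place of $S(A)$. Since $\cF$ is finite and the minima are attained, $\cB\subseteq\bigcup_R\cB_R$. Hence some $\cB_R$ is not null. By (S1) and (S2), it has an interior point. By (S3) and (S4), there are a closed cube $Q\subseteq\cB_R$ of positive volume and a semialgebraic map $\vb\mapsto A(\vb)$, which is $C^1$ near $Q$, such that
\[
\min\{g_F(\xi):\xi\in K_R,\ \vw=A(\vb)\vu\}=v_F(\vb),\qquad\vb\in Q,\ F\in\cF .
\]

Second, we replace the equations by a penalty, because Lagrange multipliers need not exist. For $\rho>0$ and $\vb\in Q$, let
\begin{equation}\label{eq:penalty}
\phi_F(\vb,\rho)=\min_{\xi\in K_R}\big\{g_F(\xi)+\rho\,\|A(\vb)\vu-\vw\|_2^2\big\}.
\end{equation}
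This function is semialgebraic in $(\vb,\rho)$, continuous in $\vb$, nondecreasing in $\rho$, and at most $v_F(\vb)$. At a minimizer, the penalty term is at most $v_F(\vb)-\min_{K_R}g_F$. So, for fixed $\vb$, every limit point of minimizers as $\rho\to\infty$ satisfies $\vw=A(\vb)\vu$, and therefore $\phi_F(\vb,\rho)\to v_F(\vb)$. By Dini's theorem, the convergence is uniform on $Q$. Thus $\psi_F=\phi_F-v_F$ satisfies
\[
\delta(\rho):=\max_{F\in\cF}\ \max_{\vb\in Q}|\psi_F(\vb,\rho)|\to0\qquad\text{as }\rho\to\infty .
\]

Third, we find one point at which all derivatives of the $\psi_F$ that we need are small. Fix $F\in\cF$ and $a\in E$, and restrict $\psi_F(\cdot,\rho)$ to a segment that crosses $Q$ parallel to the $a$-th axis. By (S4), its derivative exists at all but finitely many points. By (S1) and (S5), the set where the derivative exceeds $\eta$ is a union of at most $\kappa$ points and intervals, where $\kappa$ depends neither on the segment nor on $\rho$. By the mean value theorem, each interval has length at most $2\delta(\rho)/\eta$. The same holds for the set where the derivative is below $-\eta$. By Fubini's theorem, the set of $\vb\in Q$ where $\partial\psi_F/\partial b_a$ does not exist or exceeds $\eta$ in absolute value has measure tending to zero as $\rho\to\infty$. There are finitely many pairs $(F,a)$. Hence we can fix $\rho$ and an interior point $\vb^*$ of $Q$ such that all these derivatives exist and
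\begin{equation}\label{eq:close}
\Big|\frac{\partial\psi_F}{\partial b_a}(\vb^*,\rho)\Big|\le\eta,\qquad F\in\cF,\ a\in E .
\end{equation}

Next, we compute these derivatives. For $a\in E$, define the bilinear form
\[
\beta_a(\lambda,\vu)=-\lambda^\top\frac{\partial A}{\partial b_a}(\vb^*)\,\vu,\qquad\lambda\in\R^r,\ \vu\in\R^p .
\]
These forms do not depend on $F$. Let $\xi^F$ be a minimizer in \eqref{eq:penalty} at $\vb^*$, with subvectors $\vu^F$ and $\vw^F$, and let $\lambda^F=2\rho(A(\vb^*)\vu^F-\vw^F)$. The $C^1$ function $\vb\mapsto g_F(\xi^F)+\rho\|A(\vb)\vu^F-\vw^F\|_2^2$ is at least $\phi_F(\vb,\rho)$ on $Q$, with equality at $\vb^*$. So the two functions have the same derivative with respect to $b_a$ at $\vb^*$, namely $-\beta_a(\lambda^F,\vu^F)$. By \eqref{eq:close},
\begin{equation}\label{eq:indicator}
\big|\beta_a(\lambda^F,\vu^F)-\mathbf 1[a\in F]\big|\le\eta,\qquad F\in\cF,\ a\in E .
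\end{equation}

Finally, let $P_F=\prod_{a\in F}\beta_a$ for $F\in\cF$. The members of $\cF$ have equal cardinality, so $\prod_{a\in F}\mathbf 1[a\in F']$ is $1$ if $F=F'$ and $0$ otherwise. By \eqref{eq:indicator}, every entry of the matrix $\big(P_F(\lambda^{F'},\vu^{F'})\big)_{F,F'\in\cF}$ is within $(1+\eta)^\ell-1<1/|\cF|$ of the corresponding entry of the identity. This matrix is therefore nonsingular, and the polynomials $P_F$ are linearly independent. Each is homogeneous of degree $\ell$ in $\lambda$ and of degree $\ell$ in $\vu$. The right-hand side of \eqref{eq:count} is the dimension of the space of such polynomials, which proves \eqref{eq:count}.
\end{proof}

We apply Proposition~\ref{prop:general} to the nonempty open set
\[
\cU=\{D:\ 0<D_{m1}<\dots<D_{11}<D_{m2}<\dots<D_{12}<\dots<D_{mn}<\dots<D_{1n}\}.
\]
In these instances all periods rank the scenarios in the same way, and the ranges of cumulative demand in different periods are disjoint.

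\begin{proposition}\label{prop:main}
For almost every $D\in\cU$, every formulation for $D$ with a rational $r\times p$ template satisfies
\begin{equation}\label{eq:templatebound}
(r+n-2)(p+n-2)\ge\eu^{-2}(n-1)^2(k+1).
\end{equation}
In particular, every mixed-integer conic formulation for such $D$ with $r$ rows and $p$ variables satisfies \eqref{eq:main}, and $r+p\ge\frac{2}{3\eu}(n-1)\sqrt{k+1}$.
\end{proposition}

\begin{proof}
On $\cU$ we have $b_{iq}=\sum_{j>q}D_{ji}$, so $D\mapsto\vb=(b_{iq})_{i\in N,\,0\le q<m}$ is the restriction of an invertible linear map. For $\vq=(q_1,\dots,q_{n-1})\in([k]^+)^{n-1}$, define positive costs $\vc^{\vq}$ by
\[
c_n=nm,\qquad c_i=c_{i+1}-(m-q_i),\quad i\in[n-1].
\]
We claim that, for $D\in\cU$,
\begin{equation}\label{eq:value}
v(D,\vc^{\vq})=\gamma-\sum_{i=1}^{n-1}b_{iq_i},\qquad\text{where }\gamma=(nm+m-k)D_{k+1,n}-b_{nk}.
\end{equation}
Summation by parts gives
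\[
(\vc^{\vq})^\top\vy+\sum_{i\in N}\Theta_i=\sum_{i=1}^{n-1}\big(\Theta_i-(m-q_i)Y_i\big)+\big(\Theta_n+nmY_n\big).
\]
By \eqref{eq:rec}, the $i$-th term is at least $-b_{iq_i}$ for $i<n$. One of the scenarios $1,\dots,k+1$ has $z_j=0$, so $Y_n\ge D_{k+1,n}$. By \eqref{eq:rec} with $q=k$, the last term is then at least $\gamma$.

To attain these bounds, put $q_n=k$, and let $x_i=1$, $Y_i=D_{q_i+1,i}$ and $\Theta_i=\sum_j(Y_i-D_{ji})^+$ for $i\in N$. Let $z_j=1$ exactly for $j\le k$. Then \eqref{eq:cc1} and \eqref{eq:cc2} hold, and $\vy\ge\mathbf 0$ because $D\in\cU$. Clearly $y_1\le M_1$. For $i\ge2$ and $j=q_{i-1}+1\le k+1$, we have $y_i\le Y_n-Y_{i-1}\le D_{jn}-D_{j,i-1}\le M_i$. By \eqref{eq:piece}, inequalities \eqref{eq:rec} hold and are tight for $q=q_i$. This proves \eqref{eq:value}.

Now let $\ell=n-1$ and $E=[n-1]\times[k]^+$. Let $\cF$ consist of the $(k+1)^\ell$ sets $F=\{(i,q_i):i\in[n-1]\}$. Let $g_F=(\vc^{\vq})^\top\vy+\theta$, and let $v_F$ be the right-hand side of \eqref{eq:value}, viewed as a linear function of $\vb$. Since $\gamma$ involves only period $n$, the hypotheses of Proposition~\ref{prop:general} hold. So a template that violates \eqref{eq:count} yields a formulation only for a null set of $D\in\cU$. There are countably many rational templates. Outside the union of their null sets, every formulation with a rational template satisfies
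\[
(k+1)^\ell\le\binom{r+\ell-1}{\ell}\binom{p+\ell-1}{\ell}\le\Big(\frac{\eu^2(r+\ell-1)(p+\ell-1)}{\ell^2}\Big)^{\ell},
\]
which gives \eqref{eq:templatebound}.

A conic formulation has a rational $r\times(p+1)$ template, so \eqref{eq:main} follows. As $p\ge n$, we also have $3(r+p)\ge(r+n)+(p+n)\ge2\sqrt{(r+n)(p+n)}$, which gives the last claim.
\end{proof}

\begin{example}
Let $n=3$, $m=4$ and $k=2$, with the following cumulative demands, which lie in $\cU$.
\begin{center}
\begin{tabular}{lcccc}
Scenario $j$&1&2&3&4\\\hline
$D_{j1}$&14&13&11&10\\
$D_{j2}$&35&33&32&30\\
$D_{j3}$&56&54&51&50
\end{tabular}
\end{center}
For $\vq=(0,2)$, the costs are $\vc^{\vq}=(6,10,12)$. The plan in the proof has $Y=(14,32,51)$ and $\Theta=(8,2,1)$. Its cost is $503=613-48-62=\gamma-b_{1,0}-b_{2,2}$. As $\vq$ varies, the costs select one of three right-hand sides in each of the first two periods, independently. The proof counts these $3\cdot3$ selections, whereas a parameter count sees only the $3+3$ numbers.
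\end{example}

For $D\in\cU$, the chance constraint is equivalent to $Y_i\ge D_{k+1,i}$ for $i\in N$. Formulation \eqref{eq:LK} then reduces to $O(n)$ variables and $O(nk)$ constraints. By Proposition~\ref{prop:main}, for almost all such $D$, every conic formulation with $O(n)$ variables has $r+n=\Omega(nk)$. In this sense the formulation of \citet{LK18} is optimal up to a constant factor, even against formulations with integer variables and nonlinear constraints.

The exceptional null set in Proposition~\ref{prop:main} may contain all rational instances. Next, we show that integer instances are equally hard for \emph{mixed-binary linear} formulations, in which the rows are linear equations or inequalities and each variable is continuous or binary.

\begin{proposition}\label{prop:integer}
There is an integer $D\in\cU$, of encoding length polynomial in $n$ and $m$, such that every mixed-binary linear formulation for $D$ with $r$ rows, $p$ variables and arbitrary real coefficients satisfies \eqref{eq:main}.
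\end{proposition}

\begin{proof}
We use the quantifier elimination theorem of \citet{R92}. Consider a prenex formula with $s$ free variables, $\omega$ quantifier blocks of sizes $s_1,\dots,s_\omega$, and $\mu$ polynomials of degree at most $2$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(2\mu)^{2^{O(\omega)}ss_1\cdots s_\omega}$.

If \eqref{eq:main} fails, then $r,p\le n^2m$. List $\vy$ and $\theta$ as the first variables. The template is then determined by $r$, $p$, the set of equations and the set of binary variables, so there are $2^{O(n^2m)}$ templates to consider. For each of them, the set $\cB$ from the proof of Proposition~\ref{prop:main} is null. It is defined by a formula $\exists A\ \forall(\vc,\tau,\xi)\ \exists\xi'$ which states the following: if $(\vc,\tau)=(\vc^{\vq},v_F(\vb))$ for some $\vq$ and its set $F$, then $\xi'$ is feasible with objective value $\tau$, and $\xi$ is infeasible or has objective value at least $\tau$. This formula has polynomially many variables and $2^{\mathrm{poly}(n,m)}$ polynomials of degree at most $2$.

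Hence $\cB$ has a quantifier-free description by $2^{\mathrm{poly}(n,m)}$ nonzero polynomials of degree $2^{\mathrm{poly}(n,m)}$. One of them vanishes at each point of $\cB$, since otherwise that point would be interior to $\cB$. Multiply these polynomials over all the templates, and substitute $b_{iq}=\sum_{j>q}D_{ji}$. We obtain a nonzero polynomial in $D$, of some degree $\Delta\le2^{\mathrm{poly}(n,m)}$, that vanishes at every $D\in\cU$ with a mixed-binary linear formulation violating \eqref{eq:main}. The grid
\[
D_{ji}\in(im-j+1)(\Delta+1)+\{0,\dots,\Delta\},\qquad i\in N,\ j\in\Omega,
\]
lies in $\cU$ and has $\Delta+1$ values in each coordinate. So the polynomial is nonzero at some grid point, and this point is the required instance.
\end{proof}

\begin{remark}\label{rem:general}
Proposition~\ref{prop:general} applies beyond SPLS. Fix a real matrix $H$ with rows $H_a$, and let $P(\vb)=\{\zeta:H\zeta\le\vb\}$. For almost every $\vb$, the following holds. If $P(\vb)$ is a coordinate projection of $S(A)$ for a rational $r\times p$ template, then for every $\ell\ge1$ the family $\cF$ of $\ell$-sets of inequalities that are tight at a common point of $P(\vb)$ satisfies \eqref{eq:count}. To see this, take $g_F=-\sum_{a\in F}H_a\zeta$ and $v_F=-\sum_{a\in F}b_a$, and note that there are countably many templates, projections and families.

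In addition, (S1)--(S5) hold in every o-minimal expansion of the real field \citep{vdD98}, including the one with the exponential function \citep{W96}. So Proposition~\ref{prop:main} remains true for any fixed countable collection of templates whose sets $K$ are closed and definable there. In particular, exponential cones may be allowed.
\end{remark}

\section{A formulation that attains the lower bound}\label{sec:upper}

In this section, we describe $X(D)$ for arbitrary nonnegative demands. Each period selects the number $q_i\in[k]^+$ of scenarios in which it may run short, and reads the coefficients it needs from tables indexed by $q_i$. We store each table as a rectangular array. This is the familiar baby-step giant-step arrangement \citep[cf.][]{PS73}, combined with a binary encoding of a disjunction \citep[cf.][]{VN11}. The variables $\vz$ are replaced by one integer, using G\"odel's pairwise coprime numbers.

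\begin{proposition}\label{prop:upper}
For every $D$ and every integer $G$ with $1\le G\le\sqrt{k+1}$, the set $X(D)$ is the projection of a mixed-integer linear system with $O(n(G+\log k))$ variables and $O(nk/G)$ constraints, counting variable bounds. For rational $D$, the system can be constructed in polynomial time.
\end{proposition}

\begin{proof}
Let $L$ be the least power of two with $GL\ge k+1$, so that $L<2(k+1)/G$. For $0\le a<G$ and $0\le t<L$, let $q(a,t)=\min\{aL+t,k\}$. These values cover $[k]^+$.

First, we construct a table lookup. A \emph{selector} consists of binary variables $\alpha_0,\dots,\alpha_{G-1}$ with sum one, and a binary vector $\chi$ of length $\log_2L$. It selects $q=q(a,t)$, where $\alpha_a=1$ and $\chi$ is the binary expansion of $t$. Let $H_t(\chi)$ be the Hamming distance from $\chi$ to the binary expansion of $t$. This is an affine function of $\chi$. Given a table $T:[k]^+\to\R$ and a quantity $s\in[0,\bar s]$, introduce variables $s_0,\dots,s_{G-1}$ and $\tau$ with
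\begin{subequations}\label{eq:lookup}
\begin{align}
&\sum_{a=0}^{G-1}s_a=s,\qquad0\le s_a\le\bar s\,\alpha_a,&&0\le a<G,\label{eq:look1}\\
&\Big|\tau-\sum_{a=0}^{G-1}T(q(a,t))\,s_a\Big|\le2\bar s\,\|T\|_\infty H_t(\chi),&&0\le t<L.\label{eq:look2}
\end{align}
\end{subequations}
Constraints \eqref{eq:look1} force $s_a=s$ for the selected $a$, and $s_a=0$ otherwise. For the selected $t$, \eqref{eq:look2} then reads $\tau=T(q)s$. For every other $t$ we have $H_t(\chi)\ge1$, and this value of $\tau$ satisfies \eqref{eq:look2}. So \eqref{eq:lookup} expresses $\tau=T(q)s$ with $O(G)$ variables and $O(G+L)$ linear constraints. Taking $s=1$ returns the entry $T(q)$.

Next, let $\Gamma=m^k\,m!$ and $\pi_j=1+j\Gamma$ for $j\in\Omega$. A prime dividing $\pi_j$ and $\pi_{j'}$, where $j\ne j'$, divides $(j-j')\Gamma$. It then divides $\Gamma$, which contradicts $\pi_j\equiv1\pmod\Gamma$. So the $\pi_j$ are pairwise coprime. Moreover,
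\begin{equation}\label{eq:coprime}
\pi_m^k\le m^k\pi_1^k<\pi_1^{k+1}.
\end{equation}
Let $\Pi_i(q)=\prod_{t=1}^q\pi_{\sigma_i(t)}$, with $\Pi_i(0)=1$.

Give each period $i$ a selector, with selected value $q_i$, and a general integer variable $W_i$. With one further variable $Z$, impose \eqref{eq:setup} and
\begin{subequations}\label{eq:new}
\begin{align}
&D_{i(q_i+1)}\le Y_i\le D_{i(q_i)},&&i\in N,\label{eq:new1}\\
&\Theta_i\ge(m-q_i)Y_i-b_{iq_i},&&i\in N,\label{eq:new2}\\
&Z=\Pi_i(q_i)W_i,\quad0\le W_i\le\pi_m^k,&&i\in N,\label{eq:new3}\\
&1\le Z\le\pi_m^k.\label{eq:new4}
\end{align}
\end{subequations}
Since \eqref{eq:setup} gives $0\le Y_i\le\bar M$, five copies of \eqref{eq:lookup} per period make this system linear. It has the stated size. For rational $D$, all coefficients have polynomial encoding length and can be computed in polynomial time.

Consider a solution of this system, and let $V=\bigcup_{i\in N}\{\sigma_i(1),\dots,\sigma_i(q_i)\}$. By \eqref{eq:new3}, $Z$ is an integer divisible by $\pi_j$ for every $j\in V$, and hence by their product. By \eqref{eq:new4} and \eqref{eq:coprime}, $|V|\le k$. By \eqref{eq:new1}, the indicator vector $\vz$ of $V$ satisfies \eqref{eq:cc1}. By \eqref{eq:new1}, \eqref{eq:new2} and \eqref{eq:piece}, all inequalities \eqref{eq:rec} hold. So $(\vx,\vy,\Theta)\in X(D)$.

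Conversely, let $(\vx,\vy,\Theta)\in X(D)$. The sets $V_i=\{j:D_{ji}>Y_i\}$ have a union $V$ of at most $k$ elements, and $V_i=\{\sigma_i(1),\dots,\sigma_i(q_i)\}$ for $q_i=|V_i|$. With these $q_i$, the values $Z=\prod_{j\in V}\pi_j$ and $W_i=Z/\Pi_i(q_i)$ satisfy \eqref{eq:new}.
\end{proof}

\begin{example}[continued]
Any increasing, pairwise coprime positive integers with $\pi_m^k<\pi_1^{k+1}$ can be used, such as $\pi=(5,7,8,9)$. The plan $Y=(14,32,51)$ has $(q_1,q_2,q_3)=(0,2,2)$, and it is certified by $Z=35$ and $W=(35,1,1)$. Three violated scenarios would force $Z\ge280$, which exceeds the bound $\pi_4^2=81$.
\end{example}

Taking $G=\lfloor\sqrt{k+1}\rfloor$ gives size $O(n\sqrt k)$. Together with Proposition~\ref{prop:main}, this shows that the smallest mixed-integer linear formulation has size $\Theta(n\sqrt k)$ in the worst case over real demands, with constants independent of $n$, $m$ and $k$. The same is true of mixed-integer conic formulations. For every $G$ between $\log_2(k+1)$ and $\sqrt{k+1}$, the product of the numbers of variables and constraints is $O(n^2k)$, which matches \eqref{eq:main}.

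\begin{remark}
General integer variables can be avoided by keeping $\vz$. Replace \eqref{eq:new3} and \eqref{eq:new4} by \eqref{eq:cc2} and
\[
\sum_{t=1}^k2^{k-t}z_{\sigma_i(t)}\ge2^k-2^{k-q_i},\qquad i\in N,
\]
where the right-hand side is a table entry. For binary $\vz$, this inequality holds exactly when $z_{\sigma_i(t)}=1$ for all $t\le q_i$. We obtain a mixed-binary linear formulation of size $O(m+n\sqrt k)$. By Proposition~\ref{prop:integer}, this order is optimal in the worst case over integer demands whenever $m=O(n\sqrt k)$.
\end{remark}

Both formulations have large coefficients, and we do not claim that their continuous relaxations are strong. In Appendix~\ref{sec:lp} we shorten \eqref{eq:rec} in a way that leaves the continuous relaxation of \eqref{eq:LK} unchanged.

\appendix

\section{Inventory constraints without integer variables}\label{sec:lp}

In this section, we assume that some demand is positive, and consider the polyhedron
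\[
P_\Theta(D)=\{(Y,\Theta)\in[0,\bar M]^n\times\R^n:\ \eqref{eq:rec}\}.
\]
By \eqref{eq:piece}, the minimum of $\sum_{i\in N}(\Theta_i-(m-q_i)Y_i)$ over $P_\Theta(D)$ is $-\sum_{i\in N}b_{iq_i}$, for every $\vq\in([k]^+)^n$. Apply Proposition~\ref{prop:general} with $\ell=n$, separately for each choice of the orders $\sigma_i$. As in Proposition~\ref{prop:main}, it follows that for almost every $D$, every mixed-integer conic description of $P_\Theta(D)$ satisfies $(r+n)(p+n)\ge\eu^{-2}n^2(k+1)$.

We show that linear programs attain this trade-off, up to a constant factor, when the number of variables has order between $n$ and $n\sqrt k$. We aggregate the rows of a disjunctive formulation \citep{B98}. Sharing constraints among the arcs of a polygon is the idea of \citet{S14}. Coloring the arcs by separation and then rescaling them is the method of \citet{KSZ22} for polygons inscribed in a circle. We adapt these ideas to equally spaced slopes and keep track of the number of variables.

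\begin{lemma}\label{lem:weights}
Let $J_a\subseteq[0,\bar M]$ be finitely many closed intervals of positive length, with $\dist(J_a,J_{a'})\ge3\min\{|J_a|,|J_{a'}|\}$ for $a\ne a'$. Let $g_a$ be a $1$-Lipschitz function on $[0,\bar M]$ that has a zero in $J_a$ and satisfies $g_a\ge\dist(\cdot,J_a)$. Then there are weights $\omega_a>0$ such that $\omega_ag_a\le\omega_{a'}g_{a'}$ on $J_a$, for all $a$ and $a'$.
\end{lemma}

\begin{proof}
We use induction, the case of one interval being trivial. Let $J_a$ be a shortest interval, of length $\lambda$, and take weights for the others. Define $\omega_a$ by
\[
\omega_a\lambda=\min\{\omega_{a'}g_{a'}(Y):Y\in J_a,\ a'\ne a\},
\]
and let the minimum be attained at $(Y^*,a^*)$. Since $g_{a^*}(Y^*)\ge3\lambda$, we have $0<\omega_{a^*}\le\omega_a/3$. On $J_a$ we have $g_a\le\lambda$, so the required inequalities hold there. For $Y\in J_{a'}$ with $a'\ne a$, let $\delta=\dist(Y,J_a)\ge3\lambda$. By induction and the Lipschitz property,
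\[
\omega_{a'}g_{a'}(Y)\le\omega_{a^*}g_{a^*}(Y)\le\omega_a\lambda+\omega_{a^*}(\delta+\lambda)\le\omega_a\frac{4\lambda+\delta}{3}\le\omega_a\delta\le\omega_ag_a(Y).\qedhere
\]
\end{proof}

\begin{proposition}
For every integer $G$ with $1\le G\le k+1$, the polyhedron $P_\Theta(D)$ is the projection of a linear system with at most $3nG$ additional variables and $n(3G+24\lceil(k+1)/G\rceil+3)$ constraints.
\end{proposition}

\begin{proof}
It suffices to treat one period. Let $\varphi(Y)$ be the maximum of the $k+1$ affine functions in \eqref{eq:rec}, which we call lines. Their slopes are consecutive integers. By \eqref{eq:piece}, in order of increasing slope they coincide with $\varphi$ on consecutive closed intervals, possibly single points, that cover $[0,\bar M]$. Here we extend the interval of the line of least slope down to $0$.

Let $L=\lceil(k+1)/G\rceil$. Split the lines into at most $G$ consecutive blocks of $L$ lines, where the last block may be shorter. Denote the lines of block $a$ by $\varphi_{a1},\dots,\varphi_{aL}$, repeating the last line if necessary. Let $I_a$ be the union of their intervals. Let $J_a=I_{a-1}\cup I_a\cup I_{a+1}$, omitting blocks that do not exist. Call $a$ \emph{active} if $I_a$ has positive length. The intervals $I_a$ of the active blocks cover $[0,\bar M]$.

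First, we color the active blocks. Two of them conflict if $\dist(J_a,J_{a'})<3\min\{|J_a|,|J_{a'}|\}$. If $a'$ conflicts with $a$ and $|J_{a'}|\ge|J_a|$, then $J_{a'}$ meets the open interval of length $7|J_a|$ concentric with $J_a$. Within one residue class of indices modulo $3$, the intervals $J_{a'}$ have disjoint interiors, so at most $8$ of them have these properties. This gives at most $24$ blocks, counting $a$ itself. Greedy coloring by nonincreasing $|J_a|$ thus yields at most $24$ classes without conflicts.

Second, we choose weights. Fix a class $\mathcal C$ and $t\in[L]$. For $a\in\mathcal C$, the function $\hat g_a=(\varphi-\varphi_{at})/L$ is convex and nonnegative, and has a zero in $I_a$. At each point of $I_a$ it has a subgradient in $[-1,1]$. Its slope is at least $1$ to the right of $J_a$ and at most $-1$ to the left, because a full block of lines lies in between. So $\hat g_a\ge\dist(\cdot,J_a)$. Let
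\[
g_a(Y)=\min_{Y'\in[0,\bar M]}\{\hat g_a(Y')+|Y-Y'|\}.
\]
Then $g_a$ is $1$-Lipschitz, $\dist(\cdot,J_a)\le g_a\le\hat g_a$, and $g_a=\hat g_a$ on $I_a$. Lemma~\ref{lem:weights} gives weights $\omega_{at}>0$ such that
\begin{equation}\label{eq:weights}
\omega_{at}(\varphi-\varphi_{at})\le\omega_{a't}(\varphi-\varphi_{a't})\quad\text{on }I_a,\qquad a,a'\in\mathcal C .
\end{equation}

Next, for an active block $a$, let $P_{a1}$ and $P_{a2}$ be the endpoints of the graph of $\varphi$ over $I_a$. Let $P_{a3}$ be the intersection of the first and last lines of the block, or $P_{a1}$ if the block has only one line. The abscissa of $P_{a3}$ lies in $I_a$, and by convexity the graph over $I_a$ lies in the convex hull of these three points. The \emph{slack} of a line $\varphi_{a't}$ is the affine function $s_{a't}(Y,\Theta)=\Theta-\varphi_{a't}(Y)$. All slacks are nonnegative at $P_{a1}$ and $P_{a2}$. We claim that
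\begin{equation}\label{eq:apex}
s_{at}(P_{a3})\le0\le s_{a't}(P_{a3}),\qquad a'\ne a,\ t\in[L].
\end{equation}
A line of block $a$ touches $\varphi$ at some point. If this point is not to the right of $P_{a3}$, then from there on the line is at least $\varphi_{a1}$, because its slope is no smaller. Otherwise, compare it with $\varphi_{aL}$ to the left of that point. This gives the first inequality. A line of an earlier block is at most $\varphi_{a1}$ at the left end of $I_a$ and has smaller slope, so it is at most $\varphi_{a1}$ on $I_a$. Later blocks are symmetric. This gives the second inequality.

Introduce variables $\mu_{aj}\ge0$ for active $a$ and $j\in[3]$, and impose
\begin{subequations}
\begin{align}
&\sum_{a,j}\mu_{aj}=1,\qquad(Y,\Theta)\in\sum_{a,j}\mu_{aj}P_{aj}+\{0\}\times\R_+,\label{eq:agg1}\\
&\sum_{a\in\mathcal C}\sum_{j=1}^3\omega_{at}\,s_{at}(P_{aj})\,\mu_{aj}\ge0\qquad\text{for every class }\mathcal C\text{ and }t\in[L].\label{eq:agg2}
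\end{align}
\end{subequations}
This system has the stated size. A point on the graph over $I_a$ can be represented with the multipliers of block $a$ alone, and \eqref{eq:agg2} then holds because its slacks are nonnegative. So every point with $0\le Y\le\bar M$ and $\Theta\ge\varphi(Y)$ is in the projection.

Conversely, take a solution. By \eqref{eq:agg1}, $0\le Y\le\bar M$, and each line $\varphi_{a't}$ satisfies
\[
s_{a't}(Y,\Theta)\ge\sum_{a,j}\mu_{aj}\,s_{a't}(P_{aj}).
\]
By \eqref{eq:apex}, all terms with $a\ne a'$ are nonnegative, so the sum is nonnegative if $a'$ is not active. Otherwise, let $\mathcal C$ be the class of $a'$. For $a\in\mathcal C$ we have $\omega_{a't}s_{a't}(P_{aj})\ge\omega_{at}s_{at}(P_{aj})$. This is trivial for $a=a'$. For $a\ne a'$, it follows from \eqref{eq:weights} if $j\le2$, and from \eqref{eq:apex} if $j=3$. By \eqref{eq:agg2}, the terms with $a\in\mathcal C$ therefore have a nonnegative sum. Hence all slacks at $(Y,\Theta)$ are nonnegative, and $\Theta\ge\varphi(Y)$.
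\end{proof}

\end{document}
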